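# A Short Convergence Proof for Federated Continuous Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposable submodular functions describe the total utility of many clients. Rafiey (2024) showed that a monotone function of this kind can be maximized over a matroid in the federated setting, up to a factor $1-1/\mathrm e$ and an additive error. The guarantee holds even when the server samples its clients and each client takes several local steps with estimated gradients. The original proof rests on estimates for the mean and variance of the aggregated update. We give a proof that never examines the distribution of this update. We bound a client's progress from below by one number, the inner product of its gradient with a fixed optimum. These numbers are determined before the clients are drawn, so Hoeffding's inequality applies to them directly. The argument gives all three of Rafiey's continuous greedy theorems, with a smaller sampling error and all other terms unchanged.

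## 1. Introduction

A function $f:2^E\to\mathbb R$ is *submodular* when the gain $f(S\cup\{e\})-f(S)$ from an element $e$ can only shrink as $S\subseteq E\setminus\{e\}$ grows. It is *decomposable* when it is given as a sum of submodular components. Coverage and facility location objectives have this form, with one component for each person served.

**Federated setting.** In federated optimization each component stays with the client that owns it. A server keeps a common solution and improves it using averages of the clients' proposals. To save communication, it contacts only a sample of the clients and lets each take several steps before replying.

**Problem definition and setting.** There are $N$ clients and a ground set $E$ of $n$ elements. Client $i$ has a weight $p_i\ge0$, where $\sum_i p_i=1$, and a monotone submodular function $f_i$ with $f_i(\emptyset)=0$. Given a matroid $\mathcal M=(E,\mathcal I)$ of rank $r\ge1$, the task is

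$$\max_{S\in\mathcal I}F(S),\qquad F=\sum_{i=1}^N p_if_i .$$

Rafiey (2024) introduced the algorithms FedCG and FedCG+ for this task. The main theorem of that paper, Theorem 4.3, analyzes FedCG+, which combines client sampling, local steps and gradient estimation. Its Theorems 3.2 and 3.5 analyze the more basic FedCG. Its discrete greedy algorithm is a separate result that we do not discuss.

**Our contributions.**

- We give a short, self-contained proof of the main theorem (Theorem 4.1 below). It consists of the standard continuous greedy recursion, one chain of three inequalities, and Hoeffding's inequality. It needs no variance lemma, no case analysis and no comparison between different clients' trajectories.
- The same argument proves both theorems on FedCG (Section 3).
- The sampling error becomes smaller. With $R$ rounds, $K$ clients per round and failure probability $\delta$, the factor $6\sqrt{R/(K\delta)}$ becomes $\sqrt{2\ln(2R/\delta)/K}$. Local steps and gradient estimation no longer contribute to this term (Section 4).

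All proofs are in Appendix A.

### 1.1. Related Work

**FedCG+ and its convergence.** Rafiey (2024) studies the inner product of the aggregated update with the global gradient. Lemma 4.1 there computes its mean. Lemma 4.2 bounds its variance in two cases, comparing the local trajectory of a sampled client with that of every other client. Chebyshev's inequality is then applied, and two further claims relate the mean to the clients' exact greedy directions. A parallel argument is given for FedCG. Our Lemmas 3.2 and 3.4 replace all of these steps. We know of no other proof of the full theorem.

**Continuous greedy with inexact gradients.** Continuous greedy and its analysis are due to Vondrák (2008) and Călinescu et al. (2011). Bian et al. (2017, Theorem 1) allow additive errors in the linear maximization, and Lemma 2.1 is a version of this known fact. Comparing the chosen direction with the optimum under an inexact gradient is also standard; see Mokhtari et al. (2018, proof of Theorem 3).

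**Robust federated submodular maximization.** The closest argument to ours is that of Tran et al. (2026, Theorem 1), who apply this comparison to FedCG with corrupted clients. Without corruption, their result covers every convex combination of the clients' directions. It loses $2r\gamma$, where $\gamma$ bounds the heterogeneity, whereas Rafiey's theorems lose $r\gamma$ plus a term that vanishes as $K$ grows. Example 3.6 shows that no argument valid for every choice of clients can recover the latter bound.

Our Lemma 3.2 consists of the first two inequalities in the chain of Tran et al., with an error term added. Their next step bounds the resulting quantity by its worst case. Our contribution is to apply concentration to that quantity instead. This recovers the full theorem and keeps the local steps out of the sampling analysis.

## 2. Preliminaries

We write $|\cdot|_1$, $\|\cdot\|$ and $|\cdot|_\infty$ for the $\ell_1$, Euclidean and maximum norms. Let $m_f=\max_e f(\{e\})$ and $M=\max_i m_{f_i}$.

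**Multilinear extension.** For $\mathbf x\in[0,1]^n$, a random set $S\sim\mathbf x$ includes the elements $e$ independently with probabilities $\mathbf x(e)$. Put $\widehat f(\mathbf x)=\mathbb E_{S\sim\mathbf x}f(S)$. Then $\widehat F=\sum_ip_i\widehat f_i$ and

$$\frac{\partial\widehat f}{\partial\mathbf x(e)}(\mathbf x)=\mathbb E_{S\sim\mathbf x}\big[f(S\cup\{e\})-f(S\setminus\{e\})\big].\tag{1}$$

For $f=f_i$ or $f=F$, monotonicity and submodularity place the bracketed difference in $[0,m_f]$.

**Matroids and matroid polytopes.** Let $\mathcal P=\operatorname{conv}\{\mathbf 1_I:I\in\mathcal I\}$. It contains $\mathbf 0$, and every $\mathbf u\in\mathcal P$ satisfies

$$\mathbf u\in[0,1]^n,\qquad \|\mathbf u\|^2\le|\mathbf u|_1\le r.\tag{2}$$

A linear function with nonnegative coefficients attains its maximum over $\mathcal P$ at the indicator of a base. The algorithms always choose such a maximizer. Throughout, we fix $\mathbf w\in\mathcal P$ with

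$$\widehat F(\mathbf w)=\mathrm{OPT}:=\max_{\mathbf x\in\mathcal P}\widehat F(\mathbf x).$$

**The Continuous Greedy Algorithm.** Every algorithm below runs for $R$ rounds, numbered $t=0,\dots,R-1$, and has the form

$$\mathbf x^{(0)}=\mathbf 0,\qquad \mathbf x^{(t+1)}=\mathbf x^{(t)}+\eta\Delta^{(t)},\qquad \Delta^{(t)}\in\mathcal P,\qquad 0<\eta\le 1/R.\tag{3}$$

Each iterate is a convex combination of $\mathbf 0$ and the $\Delta^{(t)}$, so it lies in $\mathcal P$. Sums over $t$ range over these $R$ rounds.

**Lemma 2.1** (Continuous greedy with errors). *Suppose that in (3), for real numbers $\varepsilon_t$,*

$$\langle\Delta^{(t)},\nabla\widehat F(\mathbf x^{(t)})\rangle\ge\langle\mathbf w,\nabla\widehat F(\mathbf x^{(t)})\rangle-\varepsilon_t\quad\text{for all }t.$$

*Then*

$$\big(1-(1-\eta)^R\big)\mathrm{OPT}\le\widehat F(\mathbf x^{(R)})+\frac{R\eta^2r^2m_F}{2}+\eta\sum_t(1-\eta)^{R-1-t}\varepsilon_t .$$

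When the $\varepsilon_t$ are nonnegative, the last term is at most $\eta\sum_t\varepsilon_t$. When $\eta=1/R$, the left side is at least $(1-1/\mathrm e)\mathrm{OPT}$.

**Hoeffding's inequality** (Hoeffding, 1963). Let $\bar X$ be the average of $k$ independent random variables with mean $\mu$ and values in an interval of length $\ell$. For $q\in(0,1)$, each of $\bar X-\mu$ and $\mu-\bar X$ exceeds $\ell\sqrt{\ln(1/q)/(2k)}$ with probability at most $q$.

## 3. Federated Continuous Greedy

**FedCG with full participation.** FedCG is the process (3) with $R=T$ rounds. In round $t$, client $i$ uploads

$$\mathbf v_i^{(t)}\in\operatorname*{argmax}_{\mathbf v\in\mathcal P}\langle\mathbf v,\nabla\widehat f_i(\mathbf x^{(t)})\rangle,$$

and the server takes $\Delta^{(t)}=\sum_ip_i\mathbf v_i^{(t)}$. An upload names a base, so it takes $r\lceil\log_2n\rceil=\tilde O(r)$ bits. We use Rafiey's heterogeneity assumption for both FedCG and FedCG+.

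**Assumption 3.1.** In each round $t$, every client $i$ satisfies $|\nabla\widehat f_i(\mathbf x^{(t)})-\nabla\widehat F(\mathbf x^{(t)})|_\infty\le\gamma_t$.

The $\gamma_t$ may depend on the run. Put $D=\sum_t\gamma_t$.

Define the *score* of client $i$ in round $t$, and the mean score, by

$$s_t(i)=\langle\mathbf w,\nabla\widehat f_i(\mathbf x^{(t)})\rangle,\qquad \mu_t=\sum_ip_is_t(i)=\langle\mathbf w,\nabla\widehat F(\mathbf x^{(t)})\rangle .$$

Scores appear only in the analysis. Their mean is the benchmark in Lemma 2.1. The next lemma says that a client's progress on the global objective nearly matches its own score.

**Lemma 3.2** (Progress of one client). *Suppose that $|\mathbf g-\nabla\widehat f_i(\mathbf x^{(t)})|_\infty\le\beta$ and that $\mathbf v$ maximizes $\langle\cdot,\mathbf g\rangle$ over $\mathcal P$. Then*

$$\langle\mathbf v,\nabla\widehat F(\mathbf x^{(t)})\rangle\ge s_t(i)-r\gamma_t-2r\beta .$$

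Averaging over the clients gives Theorem 3.2 of Rafiey (2024).

**Theorem 3.3** (Full participation). *For $0<\eta\le1/T$, FedCG with full participation uploads $\tilde O(NTr)$ bits and returns $\mathbf x^{(T)}\in\mathcal P$ with*

$$\big(1-(1-\eta)^T\big)\mathrm{OPT}\le\widehat F(\mathbf x^{(T)})+\frac{T\eta^2r^2m_F}{2}+\eta rD .$$

### 3.1. Partial Participation and Client Selection

**Client sampling scheme.** In round $t$ the server now makes $K$ fresh independent draws from the distribution $(p_i)$, forming a multiset $A^{(t)}$. It takes $\Delta^{(t)}=\frac1K\sum_{i\in A^{(t)}}\mathbf v_i^{(t)}$, where the sum counts multiplicity. For $\delta\in(0,1)$ put

$$\lambda=\sqrt{\frac{2\ln(2R/\delta)}{K}}\le\sqrt{\frac{2R}{K\delta}} .\tag{4}$$

The inequality holds because $\ln(2u)\le u$ for $u>0$.

**Lemma 3.4** (Sampled scores). *With probability at least $1-\delta/2$, every round satisfies*

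$$\frac1K\sum_{i\in A^{(t)}}s_t(i)\ge\mu_t-\lambda r\gamma_t .$$

This lemma does not involve anything the clients compute, so it also applies to FedCG+.

**Theorem 3.5** (Partial participation). *For $0<\eta\le1/T$, FedCG with client sampling uploads $\tilde O(KTr)$ bits and returns $\mathbf x^{(T)}\in\mathcal P$. With probability at least $1-\delta$,*

$$\big(1-(1-\eta)^T\big)\mathrm{OPT}\le\widehat F(\mathbf x^{(T)})+\frac{T\eta^2r^2m_F}{2}+(1+\lambda)\eta rD .$$

Theorem 3.5 of Rafiey (2024) is this statement with $6\sqrt{T/(K\delta)}$ in place of $\lambda$, so it follows by (4). Any proof of either statement must use the randomness of the sample.

**Example 3.6.** Let $E=\{a,b\}$ carry the uniform matroid of rank one. Take two additive clients with values $(9,10)$ and $(19,0)$ and weights $1/10$ and $9/10$. Then $F$ has values $(18,1)$, so $\mathrm{OPT}=m_F=18$, and we may take $\gamma_t=9$. Let $T=9$ and $\eta=1/9$. If only the first client is ever drawn, the output is $\mathbf 1_{\{b\}}$, of value $1$. As $K\to\infty$, the right side of either bound tends to $1+1+9=11$. The left side exceeds $18(1-1/\mathrm e)>11.3$.

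## 4. Practical Federated Continuous Greedy

**Algorithm description.** FedCG+ is the process (3) with $R=T/\tau$ rounds, each containing $\tau$ local steps.

> **Round $t$ of FedCG+** (Rafiey, 2024, Algorithm 2)
>
> 1. The server draws $A^{(t)}$ as in Section 3.1. Each $i\in A^{(t)}$ starts from $\mathbf x_i^{(t,0)}=\mathbf x^{(t)}$.
> 2. For $j=0,\dots,\tau-1$, client $i$ computes an estimate $\mathbf g_i^{(t,j)}$ of $\nabla\widehat f_i(\mathbf x_i^{(t,j)})$ and sets
> $$\mathbf v_i^{(t,j)}\in\operatorname*{argmax}_{\mathbf v\in\mathcal P}\langle\mathbf v,\mathbf g_i^{(t,j)}\rangle,\qquad \mathbf x_i^{(t,j+1)}=\mathbf x_i^{(t,j)}+\mathbf v_i^{(t,j)}/\tau .$$
> 3. Client $i$ uploads $\frac1\tau\sum_j\mathbf v_i^{(t,j)}$. The server takes $\Delta^{(t)}=\frac1{K\tau}\sum_{i\in A^{(t)}}\sum_j\mathbf v_i^{(t,j)}$.

A local iterate can have coordinates above $1$. We read these as $1$ when sampling sets or evaluating gradients. An upload lies in $\{0,1/\tau,\dots,1\}^n$, so it takes $n\lceil\log_2(\tau+1)\rceil=\tilde O(n)$ bits.

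**Gradient estimation.** The estimate $\mathbf g_i^{(t,j)}$ replaces the expectation in (1) by an average over $m$ fresh independent sets $S\sim\mathbf x_i^{(t,j)}$. We take any positive integer

$$m\ge\frac{M^2}{2\sigma^2}\ln\frac{4nTK}{\delta}.\tag{5}$$

**Local steps.** Let $L_t\ge0$, which may depend on the run, satisfy

$$\big|\nabla\widehat f_i(\mathbf x_i^{(t,j)})-\nabla\widehat f_i(\mathbf x^{(t)})\big|_\infty\le L_t\big\|\mathbf x_i^{(t,j)}-\mathbf x^{(t)}\big\|\qquad(i\in A^{(t)},\ 0\le j<\tau).\tag{6}$$

Put $Q=\sum_tL_t$. Rafiey's definition of $L_t$ has the Euclidean norm on the left and ranges over all clients, so it implies (6).

**Theorem 4.1** (Main theorem). *Let $\sigma>0$, $\delta\in(0,1)$ and $0<\eta\le1/R$. Under Assumption 3.1, (5) and (6), FedCG+ uploads $\tilde O(KTn/\tau)$ bits and returns $\mathbf x^{(R)}\in\mathcal P$. With probability at least $1-\delta$,*

$$\big(1-(1-\eta)^{R}\big)\mathrm{OPT}\le\widehat F(\mathbf x^{(R)})+\frac{R\eta^2r^2m_F}{2}+\underbrace{\eta rD}_{\text{heterogeneity}}+\underbrace{2\sigma r+2\eta r^{1.5}Q}_{\text{local steps}}+\underbrace{\lambda\eta rD}_{\text{client sampling}}.\tag{7}$$

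*For $\eta=\tau/T$, this gives*

$$(1-1/\mathrm e)\mathrm{OPT}\le\widehat F(\mathbf x^{(R)})+\frac{\tau r^2m_F}{2T}+\frac{\tau rD}{T}+2\sigma r+\frac{2\tau r^{1.5}Q}{T}+\frac{\sqrt{2\tau}\,rD}{\sqrt{TK\delta}}.\tag{8}$$

The two bounds in Theorem 4.3 of Rafiey (2024) are (7) and (8) with their last terms replaced, respectively, by

$$\sqrt{\frac{R}{K\delta}}\,\big(6\eta rD+2\sigma r+2\eta r^{1.5}Q\big)\qquad\text{and}\qquad\frac{\sqrt\tau\,\big(6rD+2\sigma r+2r^{1.5}Q\big)}{\sqrt{TK\delta}} .$$

By (4), both are at least as large as ours. Thus Theorem 4.1 implies that theorem.

**Remark 4.2** (Parameters). We have made two conditions explicit.

First, the original theorems are stated for all $\eta>0$. Since $|\mathbf x^{(R)}|_1=\eta Rr$, their conclusion $\mathbf x^{(R)}\in\mathcal P$ can hold only for $\eta\le1/R$.

Second, the original algorithm takes $m=O(\log(TK/\delta)/\sigma^2)$ in order to estimate gradients within Euclidean distance $\sigma$. The hidden constant must depend on $M$ and $n$: for $f(S)=M\min\{|S|,1\}$ at $\frac12\mathbf 1_{\{a\}}$, the Euclidean error is typically of order $M\sqrt{n/m}$. Condition (5) supplies such a constant. Our proof uses $m$ only to obtain accuracy $\sigma$ in the maximum norm, which is a weaker requirement.

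**Remark 4.3** (One client per round). If the $\gamma_t$ are constants fixed in advance, the sampling term in (7) may be replaced by

$$\eta r\sqrt{\frac{2\ln(2/\delta)}{K}\sum_t\gamma_t^2}.$$

For $\gamma_t=\gamma$ and $\eta=1/R$, this equals $r\gamma\sqrt{2\ln(2/\delta)/(KR)}$. It tends to zero as $R$ grows, even for $K=1$. This refinement is proved in Appendix A.3 and is not needed for the theorems.

## 5. Conclusions and Future Work

The analysis of federated continuous greedy separates into two parts. Local computation enters only through an error in the gradient, and client selection enters only through a sample mean of scores. The heterogeneity term $\eta rD$ remains however many clients are sampled. It would be interesting to know how far other protocols with $\tilde O(r)$-bit uploads can reduce it.

## A. Preliminary Results and Proofs of Convergence

**Quick overview.** Lemma 2.1 asks for a direction whose progress is close to $\mu_t$. By Lemma 3.2, each local direction nearly achieves its client's score. By Lemma 3.4, the sampled scores average nearly to $\mu_t$.

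### A.1. Proofs of the Lemmas

*Proof of Lemma 2.1.* This is the standard argument, included for completeness. By (1), each first partial derivative of $\widehat F$ takes values in $[0,m_F]$ on the unit cube. It is affine in each coordinate, and nonincreasing by submodularity. Hence all second partial derivatives lie in $[-m_F,0]$. For $\mathbf d\ge\mathbf 0$ with $\mathbf x$ and $\mathbf x+\mathbf d$ in the cube, Taylor's theorem gives

$$-\tfrac12m_F|\mathbf d|_1^2\le\widehat F(\mathbf x+\mathbf d)-\widehat F(\mathbf x)-\langle\mathbf d,\nabla\widehat F(\mathbf x)\rangle\le0 .$$

Let $\mathbf x=\mathbf x^{(t)}$ and $h_t=\mathrm{OPT}-\widehat F(\mathbf x^{(t)})$. Apply the upper bound with $\mathbf d=\max\{\mathbf w-\mathbf x,\mathbf 0\}$, taken coordinatewise. Since $\mathbf d\le\mathbf w\le\mathbf x+\mathbf d$ and $\nabla\widehat F\ge\mathbf 0$,

$$h_t\le\widehat F(\mathbf x+\mathbf d)-\widehat F(\mathbf x)\le\langle\mathbf w,\nabla\widehat F(\mathbf x)\rangle\le\langle\Delta^{(t)},\nabla\widehat F(\mathbf x)\rangle+\varepsilon_t .$$

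The lower bound with $\mathbf d=\eta\Delta^{(t)}$ and (2) now give

$$h_{t+1}\le(1-\eta)h_t+\eta\varepsilon_t+\tfrac12\eta^2r^2m_F .$$

Iterate from $h_0=\mathrm{OPT}$, using $0\le1-\eta\le1$. ∎

*Proof of Lemma 3.2.* Assumption 3.1 gives $|\mathbf g-\nabla\widehat F(\mathbf x^{(t)})|_\infty\le\gamma_t+\beta$. Using in turn $|\mathbf v|_1\le r$, the maximality of $\mathbf v$, and $|\mathbf w|_1\le r$,

$$\langle\mathbf v,\nabla\widehat F(\mathbf x^{(t)})\rangle\ \ge\ \langle\mathbf v,\mathbf g\rangle-r(\gamma_t+\beta)\ \ge\ \langle\mathbf w,\mathbf g\rangle-r(\gamma_t+\beta)\ \ge\ s_t(i)-r(\gamma_t+2\beta).\qquad∎$$

*Proof of Lemma 3.4.* It suffices to treat the least $\gamma_t$ allowed by Assumption 3.1, which is a function of $\mathbf x^{(t)}$. Condition on the rounds before $t$. This fixes $\gamma_t$ and all the scores. The $K$ sampled scores are then independent with mean $\mu_t$. Since $|\mathbf w|_1\le r$, they lie in $[\mu_t-r\gamma_t,\mu_t+r\gamma_t]$. Apply Hoeffding's inequality with $\ell=2r\gamma_t$ and $q=\delta/(2R)$, and take a union bound over the $R$ rounds. ∎

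### A.2. Putting Everything Together

*Proof of Theorem 4.1.* A run computes at most $RK\tau=TK$ gradient estimates. Given the point at which an estimate is taken, each of its $n$ coordinates averages $m$ independent unbiased samples in $[0,M]$. Apply Hoeffding's inequality to both tails with $q=\delta/(4nTK)$. By (5) and a union bound, with probability at least $1-\delta/2$ every coordinate of every estimate has error at most $\sigma$. This event and the event of Lemma 3.4 hold together with probability at least $1-\delta$. Assume that they do.

The displacement $\mathbf x_i^{(t,j)}-\mathbf x^{(t)}=\frac1\tau\sum_{l<j}\mathbf v_i^{(t,l)}$ lies in $\mathcal P$, so its Euclidean norm is at most $\sqrt r$ by (2). By (6),

$$\big|\mathbf g_i^{(t,j)}-\nabla\widehat f_i(\mathbf x^{(t)})\big|_\infty\le\beta_t:=\sigma+L_t\sqrt r .$$

Average Lemma 3.2 over the $K\tau$ local directions of round $t$:

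$$\langle\Delta^{(t)},\nabla\widehat F(\mathbf x^{(t)})\rangle\ge\frac1K\sum_{i\in A^{(t)}}s_t(i)-r\gamma_t-2r\beta_t .\tag{9}$$

By Lemma 3.4, the right side is at least $\mu_t-\varepsilon_t$, where $\varepsilon_t=(1+\lambda)r\gamma_t+2r\beta_t\ge0$. Since $\eta R\le1$,

$$\eta\sum_t\varepsilon_t\le(1+\lambda)\eta rD+2\sigma r+2\eta r^{1.5}Q .$$

Lemma 2.1 gives (7). Setting $\eta=1/R$ and using (4) gives (8). Feasibility and the bit counts were checked when the algorithms were defined. ∎

*Proof of Theorems 3.3 and 3.5.* The gradients are exact, so Lemma 3.2 applies with $\beta=0$. Averaging it with the weights $p_i$ gives the hypothesis of Lemma 2.1 with $\varepsilon_t=r\gamma_t$. Averaging it over $A^{(t)}$ and applying Lemma 3.4 gives that hypothesis with $\varepsilon_t=(1+\lambda)r\gamma_t$. ∎

### A.3. Proof of Remark 4.3

Azuma's inequality (Azuma, 1967) states that if $Y_1,\dots,Y_k$ are martingale differences with $|Y_l|\le c_l$ for constants $c_l$, then $\sum_lY_l$ exceeds $\sqrt{2\ln(1/q)\sum_lc_l^2}$ with probability at most $q$.

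When all gradient estimates are accurate, (9) lets us apply Lemma 2.1 with

$$\varepsilon_t=r\gamma_t+2r\beta_t+\frac1K\sum_{i\in A^{(t)}}\big(\mu_t-s_t(i)\big).$$

The sampling term is then the sum, over all $RK$ draws $(t,i)$, of

$$\frac{\eta}{K}(1-\eta)^{R-1-t}\big(\mu_t-s_t(i)\big).$$

Taken in the order drawn, these are martingale differences bounded in absolute value by $\eta r\gamma_t/K$. Apply Azuma's inequality with $q=\delta/2$, and add the probability, at most $\delta/2$, that some gradient estimate is inaccurate. ∎
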